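# The Value of Partial Knowledge in Minimax Coding of Memoryless Models Over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of the minimax pointwise redundancy of memoryless models is removed by exact knowledge of $k$ real statistics of the source. The sequence length is $n$ and the alphabet size is $m$, with $k<m$ and $k\le n$. The statistics may depend on $n$ and $m$, and the saving is evaluated at their least favorable value. We prove two formulas, each with a uniform error $O(k\sqrt{\ln(nm)})$. The largest saving over all continuous statistics is $\frac k2\ln\max\{n/m,\ \min(m,n)/k\}$. The largest saving over linear statistics is $\frac k2\ln\max\{n/m,1\}$, and fixing $k$ symbol probabilities attains it. The first formula is asymptotically exact when $k\le n^{1-\epsilon}$ and $m$ is at most polynomial in $n$. It has a transition at $m=\sqrt{nk}$, where a known statistic is worth only about $\frac14\ln(n/k)$. The converse is topological and runs Gromov's localization one scale at a time. The same method gives an approximate waist inequality for the Hamming cube.**

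***Index Terms*—Constrained models, large alphabet, localization, memoryless sources, minimax pointwise redundancy, waist inequality.**

## I. Introduction

The designer of a code often knows something about the source, such as the probabilities of some events, a few moments, or the entropy. For a fixed alphabet, the theory of universal coding charges about $\frac12\ln n$ for each unknown parameter [20], so each known parameter should save that amount. This paper determines the saving when the alphabet is large and the known quantities are arbitrary continuous functions of the source.

We identify the family $\mathcal M_0$ of memoryless models on $m$ symbols with the simplex of probability vectors $p$. Logarithms are natural, and code lengths need not be integers. By Shtarkov's theorem [21], the minimax pointwise redundancy of a family $\mathcal S\subseteq\mathcal M_0$ is
$$R_n^*(\mathcal S)=\ln\sum_{a_1,\dots,a_n}\ \sup_{p\in\mathcal S}\ \prod_{t=1}^n p_{a_t}.$$
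We write $R_n^*(\mathcal M_0)=d_{n,m}=\ln D_{n,m}$.

Orlitsky and Santhanam [18] found the growth of $d_{n,m}$ for large alphabets. Szpankowski and Weinberger [22] obtained precise expansions in all ranges. They also modeled partial knowledge by fixing the probabilities of some symbols, and reduced the redundancy of that family to a binomial sum. Other work treats envelope constraints [1], [4], [23] and constrained regions of the simplex such as the monotone distributions [6]. In each of these works the constraint is given in advance. They leave open whether a different kind of knowledge, with the same number of known parameters, would be worth more.

To pose this question, let $f:\mathcal M_0\to\mathbb R^k$ be a list of $k$ *statistics*. If the encoder and decoder are told that $f(p)=b$, they can use the minimax code for the *fiber* $f^{-1}(b)$. The saving that $f$ guarantees is
$$V_n(f)=d_{n,m}-\sup_{b}R_n^*\big(f^{-1}(b)\big).\tag{1}$$
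The constrained families of [22] are the fibers of $f(p)=(p_1,\dots,p_k)$. Some restriction on $f$ is necessary, since one discontinuous real statistic can encode all of $p$. We assume only continuity. Let $V_{n,m,k}$ be the supremum of (1) over continuous $f$, and let $V^{\rm lin}_{n,m,k}$ be the supremum over linear $f$.

Theorems 1 and 2 determine both quantities to within $O(k\sqrt{\ln(nm)})$, for all $k<m$ and $k\le n$. To this accuracy, the family of [22] is the best form of linear knowledge for every alphabet size. It is also the best form of continuous knowledge when $m\le\sqrt{nk}$. Beyond that point, the value of the best nonlinear statistics starts to increase with $m$.

The main work is the converse, which must find a large fiber of an arbitrary continuous map. Results of this kind are called waist inequalities. Gromov [10] proved one for Gaussian measure; see also [2], [14], [16]. They are relevant because a Shtarkov sum measures the neighborhoods of a family, a viewpoint developed for Gaussian models by Mourtada [17]. Our problem lives on the lattice of types, however, and the lattice changes the leading term. We use Gromov's partition theorem, but order its cuts from coarse to fine scales, so that each cut is made before the finer randomness is revealed. The gradual revelation is suggested by Eldan's stochastic localization [7].

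Section II collects the tools, Section III states and discusses the results, and Section IV contains the proofs.

## II. Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The relation $\asymp$ means equality up to such factors.

A *type* is a vector $x$ of $m$ nonnegative integers with sum $n$. Put $w(y)=y^ye^{-y}/y!$, with $w(0)=1$. The minimax code for $\mathcal M_0$ gives type $x$ the probability $\nu(x)\propto\prod_iw(x_i)$. Define
$$\ell(y,\lambda)=y\ln\frac y\lambda-y+\lambda,\qquad \mathcal D(x,\mathcal S)=\inf_{p\in\mathcal S}\sum_i\ell(x_i,np_i).$$
Grouping the sequences by type gives
$$e^{R_n^*(\mathcal S)-d_{n,m}}=\sum_x\nu(x)\,e^{-\mathcal D(x,\mathcal S)}.\tag{2}$$
We will use the elementary bounds
$$(\sqrt y-\sqrt\lambda)^2\le\ell(y,\lambda)\le(y-\lambda)^2/\lambda.\tag{3}$$

For $s>0$, let $\mu_s(y)=w(y)e^{-sy}/\beta_s$, where $\beta_s$ normalizes. This is the tilted distribution of Yang and Barron [23], and $\beta_s$ is the tree-like generating function of [22] at $e^{-1-s}$. For every $s$, the law $\nu$ is $\mu_s^{\otimes m}$ conditioned on having sum $n$. We write $\bar\mu_s(y)=\sum_{z\ge y}\mu_s(z)$, and $\bar\Phi$ for the upper tail of the standard normal law.

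We need three facts about log-concave laws, a class closed under linear images.

* (F1) A standard Gaussian vector conditioned on a convex set has covariance at most the identity [5].
* (F2) A log-concave density $\pi$ on $\mathbb R^k$ with mean zero satisfies $\sup\pi\le e^k\pi(0)$ [9].
* (F3) A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\Pr\{|Y-\mathbf EY|>t\sigma\}\le e^{1-t}$ [15].

The topological input is Gromov's partition theorem [10], [16]. We include the parity proof, following [13].

*Lemma 1:* Give $\mathbb R^d$ the standard Gaussian measure, and let $W_1,\dots,W_N$ be subspaces of dimension $k+1$. Let $\Xi$ map convex sets of positive measure to $\mathbb R^k$, continuously with respect to the measure of the symmetric difference. Then one can partition $\mathbb R^d$ in $N$ rounds, bisecting the measure of every cell in round $l$ by a hyperplane with normal in $W_l$, so that $\Xi$ has the same value on all final cells.

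*Proof:* A partition is specified continuously by one unit normal at each internal node of a complete binary tree, that is, by a point of $(S^k)^{2^N-1}$. The automorphism group of the tree acts freely on this manifold: exchanging the subtrees of a node negates its normal.

Assign to each node the sum of $\Xi$ over the leaves of its first subtree, minus the sum over those of its second. This defines an equivariant map to $(\mathbb R^k)^{2^N-1}$. Projecting each $S^k$ linearly to $\mathbb R^k$ gives another equivariant map, whose zeros are nondegenerate and form one orbit. Hence the associated vector bundle over the quotient has Euler number one modulo 2, and every equivariant map has a zero. At a zero of the first map, induction from the leaves shows that all values of $\Xi$ agree. □

## III. Main Results

### A. Continuous Statistics

*Theorem 1:* Uniformly for $1\le k<m$ and $k\le n$,
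$$V_{n,m,k}=\frac k2\ln\Lambda+O\big(k\sqrt{\ln(nm)}\big),\qquad \Lambda=\max\Big\{\frac nm,\ \frac{\min(m,n)}k\Big\}.\tag{4}$$
Thus the main term takes the following forms.

i) For $m\le\sqrt{nk}$, it is $\frac k2\ln\frac nm$.

ii) For $\sqrt{nk}\le m\le n$, it is $\frac k2\ln\frac mk$.

iii) For $m\ge n$, it is $\frac k2\ln\frac nk$.

### B. Discussion of Theorem 1

*Significance:* Since $\sqrt{n/k}\le\Lambda\le n/k$, the main term per statistic lies between $\frac14\ln(n/k)$ and $\frac12\ln(n/k)$. It is not monotone in the alphabet size. For example, let $k=1$ and $m\sim n^\alpha$. Then $V_{n,m,1}/\ln n$ tends to $(1-\alpha)/2$ for $\alpha\le\frac12$, to $\alpha/2$ for $\frac12\le\alpha\le1$, and to $\frac12$ for $\alpha\ge1$.

*The transition:* The following picture is only intuition. For $m\le n$, the total count of half the alphabet fluctuates by about $n/\sqrt m$ under $\nu$. One nat of likelihood moves the corresponding sum of the $np_i$ by about $\sqrt n$. The ratio $\sqrt{n/m}$ gives Case (i). Now round each $np_i$ before adding. Changing a rounded value costs about $m/n$ nats, so one nat moves the sum by at most about $n/m$. The ratio becomes $\sqrt m$, which gives Case (ii).

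*Convergence:* The error in (4) is of lower order whenever $\sqrt{\ln(nm)}=o(\ln(n/k))$. This covers $k\le n^{1-\epsilon}$ with $m$ at most polynomial in $n$, including constant $m$. We do not know whether the error can be reduced to $O(k)$.

### C. Linear Statistics

A linear statistic is the expectation of a function of one symbol. Moments and probabilities of events are examples.

*Theorem 2:* Uniformly for $1\le k<m$ and $k\le n$,
$$V^{\rm lin}_{n,m,k}=\frac k2\ln\max\Big\{\frac nm,1\Big\}+O\big(k\sqrt{\ln(nm)}\big).\tag{5}$$
The statistics $f(p)=(p_1,\dots,p_k)$ attain (5).

### D. Discussion of Theorem 2

Suppose that $n\le m\le n^{O(1)}$ and $k\le n^{1-\epsilon}$. Then any $k$ expectations, known to infinite precision, guarantee a saving of only $o(k\ln n)$. Suitable nonlinear statistics save $(\frac12+o(1))\,k\ln(n/k)$. The nonlinear statistics that we construct are tuned to $n$. Both theorems concern the least favorable value $b$, and particular values may save much more.

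### E. The Hamming Cube

The proof of Theorem 1 also yields a statement that does not involve coding.

*Theorem 3:* Let $1\le k<m$, and let $f:[0,1]^m\to\mathbb R^k$ be continuous. For some fiber of $f$, the fraction of vertices of $\{0,1\}^m$ within $\ell_1$-distance $Ck\sqrt{\ln m}$ of that fiber is at least
$$(k/m)^{k/2}\,e^{-Ck\sqrt{\ln m}}.$$

Taking for $f$ the sums over $k$ nearly equal blocks of coordinates shows that the exponent $k/2$ is best possible. For $k=1$, a sharper statement follows from Harper's vertex-isoperimetric theorem [11]. Klartag's waist inequality for the cube [14] bounds the volume of a fiber, rather than the number of nearby vertices.

## IV. Proofs of Main Theorems

Put
$$L=\ln(nm),\qquad \rho=e^{\sqrt L},\qquad a=1+n/m,\qquad H=\min(m,n).$$
We may assume that $L$ exceeds any given absolute constant, since otherwise all quantities in the theorems are bounded. In particular, $\rho$ exceeds any fixed power of $L$.

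### A. A Gaussian Representation of Types

For $x\ge1$, define the *threshold* $t_x(s)$ by $\bar\Phi(t_x(s))=\bar\mu_s(x)$. Let
$$Q_s(y)=\#\{x\ge1:\ t_x(s)\le y\}.$$
If $y$ is standard normal, then $Q_s(y)$ has law $\mu_s$. As $s$ decreases from $\infty$ to $0$, the count $Q_s(y)$ rises from $0$ to $\infty$ by unit steps, which we call *births*.

*Lemma 2:* We have $\beta_s\asymp\sqrt{1+1/s}$, and the mean of $\mu_s$ is $\asymp1/(e^s-1)$. Moreover:

i) $-\partial_s\bar\mu_s(x+1)\asymp(x+1)\mu_s(x)/(e^s-1)$ for $x\ge0$.

ii) $t_{x+1}(s)-t_x(s)\ge c\sqrt{s/x}$ for $x\ge1$.

iii) $Q_s(y)\le C(1+y^2)/s$ and $Q_s(-15)\ge c/s-1$.

iv) Measure time by $-\ln s$, and restrict to $s\le1$. A complete stay of $Q_s(y)$ at a value $x\ge1$ lasts at least $c/x$. If the count is $x$ at the start of an interval of length $\eta\le1$, then the interval contains at least $c\eta x-1$ births.

*Proof:* Since $w(x)\asymp\binom{2x}x4^{-x}$, the law $\mu_s$ is pointwise comparable to the negative binomial law with shape $\frac12$ and ratio $e^{-s}$. This gives the estimates for $\beta_s$ and the mean. Also,
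$$-\partial_s\bar\mu_s(x+1)=\sum_{y\le x<z}(z-y)\mu_s(y)\mu_s(z).$$
All terms are positive, and for the negative binomial law the sum equals $(x+\frac12)/(e^s-1)$ times the mass at $x$. This proves (i).

Let $I_x=-\ln\bar\mu_s(x)$. Since $w$ decreases, $I_{x+1}-I_x\ge s$. Also $I_{x+1}-I_x\ge\mu_s(x)$, which is $\asymp\sqrt{s/x}$ when $sx\le1$. Summing $\mu_s$ over $[z,2z]$, with $z=\max(x+1,\lceil1/s\rceil)$, gives $I_{x+1}\le C(1+sx)$. Therefore
$$\sqrt{1+I_{x+1}}-\sqrt{1+I_x}\ge c\sqrt{s/x}.$$
The function $\sqrt{1-\ln\bar\Phi}$ is Lipschitz, so (ii) follows. Part (iii) follows from $I_x\ge sx$ and $\mu_s([0,x])\le C\sqrt{s(x+1)}$.

For (iv), note that during a stay at $x$, the tail $\bar\mu_s(x+1)$ increases by at most the initial value of $\mu_s(x)$, with equality for a complete stay. By (i), it increases at rate $\asymp x\mu_s(x)$. The time derivative of $\ln\mu_s(x)$ lies in $[-C,x]$. Hence a complete stay lasts at least $c/x$, and any stay lasts at most $C/x$ once $x$ exceeds an absolute constant. For smaller $x$, the last assertion is trivial. □

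For $g\in\mathbb R^m$, put $N_s(g)=\sum_iQ_s(g_i)$. If $\|g\|^2\le110m$, then at least half the coordinates are at least $-15$. Lemma 2(iii) then gives
$$\tfrac m2\,(c/s-1)\le N_s(g)\le Cm/s.\tag{6}$$
For almost every $g$, all births occur at distinct times. Let $X(g)$ be the vector of counts after the $n$th birth. The map $X$ is locally constant outside a closed null set.

*Lemma 3:* If $g$ is standard Gaussian, then $\Pr\{X(g)=x\}\asymp\nu(x)$ for every type $x$.

*Proof:* Integrating over the value of $s$ at which the counts leave the state $x$ gives
$$\Pr\{X(g)=x\}=\int_0^\infty\sum_i\big(-\partial_s\bar\mu_s(x_i+1)\big)\prod_{l\ne i}\mu_s(x_l)\,ds\ \asymp\int_0^\infty\frac{n+m}{e^s-1}\,\mu_s^{\otimes m}(x)\,ds.\tag{7}$$
The last integral is $\nu(x)$ times a factor independent of $x$. Summing over $x$ shows that this factor is $\asymp1$. □

### B. Proof of Theorem 1: Direct Part

CASE: $\Lambda=n/m$

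Take $f(p)=(p_1,\dots,p_k)$. By [22, Lemma 3], the Shtarkov sum of a fiber is a binomial average of the numbers $D_{j,m-k}$, $j\le n$. These are nondecreasing in $j$, so the sum is at most $D_{n,m-k}$.

Next, $D_{n,m-1}/D_{n,m}=\nu\{x_1=0\}$. Let $s'$ be the value of $s$ at the $n$th birth among coordinates $2,\dots,m$. It is independent of $g_1$, and $\mathbf Es'\le Cm/n$ by Lemma 2(iii). By Lemma 3,
$$\nu\{x_1=0\}\le C\,\mathbf E\mu_{s'}(0)\le C\,\mathbf E\sqrt{s'}\le C\sqrt{m/n}.$$
Applying this to $k$ successive alphabet sizes gives, for all $n$ and all $k<m$,
$$V_n(f)\ge\tfrac k2\ln(n/m)-Ck.\tag{8}$$

CASE: $\Lambda=H/k$

Here $H\ge\sqrt n$. We may assume that $m\ge2k$ and $\ln m\le\ln^2n$, since otherwise the bound $V_{n,m,k}\ge0$ suffices.

Let $h=\lceil n/m\rceil$. Let $\varphi_0$ equal $y$ on $[y-\frac13,y+\frac13]$ for each integer $y$, and be linear in between. Put $\varphi(\lambda)=\varphi_0(\min(\lambda,h))$. For integers $y\ge0$,
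$$\ell(y,\lambda)\ge|\varphi(\lambda)-\varphi(y)|/(24h).\tag{9}$$
Indeed, suppose that the right side is nonzero, and let $e'=|\min(y,h)-\min(\lambda,h)|$. Then $e'\ge\frac13$ and $|\varphi(\lambda)-\varphi(y)|\le2e'$, while (3) gives $\ell\ge e'^2/(4h)$.

Form $k$ disjoint groups, each consisting of $P=\lfloor m/(2k)\rfloor$ disjoint pairs of symbols. Define
$$f_l(p)=\sum_{(i,i')\text{ in group }l}\big(\varphi(np_i)-\varphi(np_{i'})\big).$$
By (9), $\mathcal D(x,f^{-1}(b))\ge\|f(x/n)-b\|_1/(24h)$.

Let $U_l$ be the number of pairs in group $l$ with $|\varphi(x_i)-\varphi(x_{i'})|\ge h/2$, and let $U=\sum_lU_l$. Given the unordered counts in each pair, their orders are independent and uniform under $\nu$. By Erdős's Littlewood–Offord inequality [8], $f_l(x/n)$ then falls in any open interval of length $h$ with probability at most $(1+U_l)^{-1/2}$. Thus (2) yields
$$e^{-V_n(f)}\le C^k\,\mathbf E_\nu\prod_l(1+U_l)^{-1/2}.\tag{10}$$
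Given $U$, the counted pairs form a uniform subset of all $kP$ pairs. Vandermonde's identity gives
$$\mathbf E_\nu\Big[\prod_l\frac1{1+U_l}\,\Big|\,U\Big]\le\frac{\binom{kP+k}{U+k}}{(P+1)^k\binom{kP}U}\le\Big(\frac k{U+1}\Big)^k.\tag{11}$$

It remains to bound $U$ from below. The probability $\Pr\{N_s=n\}$ is maximized at the value $s_0$ for which $\mu_{s_0}$ has mean $n/m$. By (6), with probability at least $0.99$, the counts leave level $n$ at some $s\in[c/a,Cm/n]$. The integrand in (7) therefore shows that $\Pr\{N_{s_0}=n\}\ge c/((n+m)L)$.

Since $e^{s_0}-1\asymp m/n$, we have $\bar\mu_{s_0}(h)\ge cH/m$ and $\mu_{s_0}([0,h/2])\ge c$. Chernoff's bound under $\mu_{s_0}^{\otimes m}$ now gives
$$\nu\{U<cH\}\le C(n+m)Le^{-cH}\le Ce^{-cH/2}\le(Ck/H)^{k/2}.$$
Together with (10), (11), and Jensen's inequality, this proves $V_n(f)\ge\frac k2\ln(H/k)-Ck$. □

### C. Localization One Scale at a Time

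This subsection uses only that $1\le k<m$, that $L\ge\ln m$ is large, and that $\delta\in(0,1)$ satisfies $\ln(e/\delta)\le L$.

Let $J=\lceil\log_2m\rceil$, and let $G=(G_0,\dots,G_J)$ consist of independent standard Gaussian vectors in $\mathbb R^m$. Write
$$g=\sum_{j<J}\sqrt3\,2^{-j-1}G_j+2^{-J}G_J.\tag{12}$$
Then $g$ is standard Gaussian. Given $\mathcal F_j=\sigma(G_0,\dots,G_j)$, with $j<J$, its coordinates are independent with standard deviation $2^{-j-1}$.

For a finite convex partition of $\mathbb R^{m(J+1)}$, let $K$ be the cell containing $G$. Define the center and the contracted point by
$$\bar G=\mathbf E[G\mid K],\qquad G^\circ=\bar G+\delta(G-\bar G).$$
Lowercase letters denote images under the linear map (12).

*Lemma 4:* Let $Y$ be a measurable map from $\mathbb R^m$ into a compact convex subset of $\mathbb R^m$. Let $f$ map that subset continuously to $\mathbb R^k$, and let $\varepsilon>0$. There exist a finite convex partition, a point $b$, and numbers $\sigma_{ij}\ge m^{-1/2}$, for $i\le m$ and $j<J$, with the following properties. Each $\sigma_{ij}$ is $\mathcal F_j$-measurable and constant on cells, and $\sum_i\sigma_{ij}^2\le2k$. With
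$$v_i=L^3\delta\max_{j<J}2^{-j}\sigma_{ij},\tag{13}$$
we have:

a) $f(\mathbf E[Y(g^\circ)\mid K])=b$ for every cell.

b) There is a random point $\widetilde G\in K$ whose law has density at most $(e/\delta)^k$ relative to that of $G$, and $\Pr\{\|\widetilde G-G^\circ\|>\varepsilon\}\le\varepsilon$.

c) With probability at least $1-\varepsilon$, the cell satisfies
$$\Pr\{|g_i^\circ-\bar g_i|>v_i/4\text{ for some }i\mid K\}\le e^{-cL^2}.\tag{14}$$

*Proof:* The conditional law of $G^\circ$ depends continuously on the cell in total variation. We can therefore apply Lemma 1 to $\Xi(K)=f(\mathbf E[Y(g^\circ)\mid K])$, which gives (a).

We prescribe the subspaces in stages. In stage $j=0,\dots,J-1$, use every $(k+1)$-dimensional coordinate subspace of the block $G_j$, each for $T$ rounds. In a last stage, do the same with every $(k+1)$-dimensional coordinate subspace of the whole space. We will let $T\to\infty$.

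Let $\Sigma$ be the covariance in the current cell, and let $\Sigma_W$ be its principal submatrix on a coordinate subspace $W$. A bisection with unit normal $u\in W$ moves the mean of $\langle u,G\rangle$ by its mean absolute deviation from the median. By (F3), it therefore lowers the expected trace of $\Sigma$ by at least $\lambda_{\min}(\Sigma_W)/16$. By concavity, no cut increases $\mathbf E\lambda_{\min}(\Sigma_W)$. Hence
$$\mathbf E\lambda_{\min}(\Sigma_W)\le16m(J+1)/T$$
at all times after the rounds for $W$.

By (F1), all eigenvalues are at most one. The product of the $k+1$ largest eigenvalues is at most the sum of the principal minors of that order, and so at most $\sum_W\lambda_{\min}(\Sigma_W)$. Thus the $(k+1)$st eigenvalue tends to zero in mean as $T\to\infty$. This holds for the covariance of $G_j$ after stage $j$, and for that of $G$ after the last stage.

Let $\Pi_j$ project onto a top $k$-dimensional eigenspace of the covariance of $G_j$ after stage $j$. Put $\sigma_{ij}^2=\|\Pi_je_i\|^2+1/m$. The cuts made up to that stage involve only $G_0,\dots,G_j$, which gives the measurability.

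With probability tending to one, $(I-\Pi_j)G_j$ has total variance at most $1/m$ in the final cell, for every $j<J$. By (F1), the $i$th coordinate of $G_j$ then has conditional standard deviation at most $2\sigma_{ij}$. That of $g_i^\circ$ is consequently at most $3Jv_i/L^3$. Since $J\le3L$, (F3) gives (c).

For (b), let $U$ be the projection of $G-\bar G$ onto a top $k$-dimensional eigenspace in the final cell, and let $\pi$ be its conditional density. Draw $\widetilde G$ from the Gaussian law on $K$, conditioned on this projection being $\delta U$. By (F2),
$$\pi(\delta u)\ge\pi(u)^\delta\pi(0)^{1-\delta}\ge e^{-k}\pi(u),$$
which proves the density bound. The points $\widetilde G$ and $G^\circ$ differ only in the remaining directions. There, the mean squared distance of $G$ from $\bar G$ tends to zero, and the density bound implies the same for $\widetilde G$. □

Call an event *negligible* if its probability under $G$ is at most $e^{-2kL}$. By (b), its probability under $\widetilde G$ is then at most $e^{-kL}$.

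The next lemma says that few coordinates lie within their own radius of a threshold. This is where the order of the cuts is used.

*Lemma 5:* Fix $t_*\in[-\infty,\infty)$, and put $q=\min\{m,\ m\bar\Phi(t_*)+kL\}$. Fix at most $e^{C_0L}$ finite lists of real numbers $t_x$ with weights $\omega_x\in[0,1]$. Outside a negligible event, every list satisfies
$$\sum_{i:\,g_i\ge t_*}\max\{\omega_x:|g_i-t_x|\le2v_i\}\ \le\ (C_0+3)k\sqrt L+\rho L^5\delta\sqrt{kq}\,\sum_x\omega_x,\tag{15}$$
where an empty maximum is zero.

*Proof:* Let $q_{ij}=\Pr\{g_i\ge t_*\mid\mathcal F_j\}$. For each $j$, these variables are independent, lie in $[0,1]$, and have mean $\bar\Phi(t_*)$. Thus $\sum_iq_{ij}\le4q$ for all $j<J$, except with probability at most $Je^{-4kL}$. On $[t_*,\infty)$, the conditional density of $g_i$ given $\mathcal F_j$ is at most $C2^j\sqrt{q_{ij}}$.

Fix a list, and put $\Omega=\sum_x\omega_x$ and $\theta=\sqrt L$. Let $\psi_{ij}$ be the contribution of coordinate $i$ to the left side of (15) when the maximum in (13) is restricted to scales $0,\dots,j$. Set $\psi_{i,-1}=0$. Since $e^{\theta\omega}-1\le\rho\omega$ on $[0,1]$,
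$$\mathbf E\big[e^{\theta\psi_{ij}}-e^{\theta\psi_{i,j-1}}\mid\mathcal F_j\big]\le\rho\,y_{ij},\qquad y_{ij}:=C\Omega L^3\delta\,\sigma_{ij}\sqrt{q_{ij}}.$$
Given $\mathcal F_j$, the radii involved are fixed and the coordinates are independent. Each conditional exponential moment is at least one. Multiplying over $i$ gives
$$\mathbf E\big[e^{\theta\sum_i\psi_{ij}}\mid\mathcal F_j\big]\le e^{\rho\sum_iy_{ij}}\ \mathbf E\big[e^{\theta\sum_i\psi_{i,j-1}}\mid\mathcal F_j\big].$$
Since $y_{ij}$ is $\mathcal F_j$-measurable, iteration yields
$$\mathbf E\exp\Big(\theta\sum_i\psi_{i,J-1}-\rho\sum_{i,j}y_{ij}\Big)\le1.$$
When $\sum_iq_{ij}\le4q$ for all $j$, the Cauchy–Schwarz inequality gives $\sum_{i,j}y_{ij}\le\Omega L^5\delta\sqrt{kq}$. Markov's inequality and a union bound over the lists complete the proof. □

### D. Proof of Theorem 1: Converse

Let $f$ be continuous. Apply Lemma 4 with $Y=X/n$, with
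$$\delta=\Lambda^{-1/2}\rho^{-10},$$
and with $\varepsilon$ sufficiently small in terms of $n$ and $m$. These choices give
$$\delta\sqrt{kH}\le k\rho^{-10},\qquad a\delta^2\le2\rho^{-20},\qquad\sum_iv_i^2\le3L^6\delta^2k,\qquad\frac\delta{\sqrt m}\le v_i\le\frac1L.\tag{16}$$
We first show that the type varies little over the box with radii $v_i$ around $\tilde g$.

*Lemma 6:* With probability at least $0.9$, there are integers $0\le x_i^-\le x_i^+$, with $\sum_ix_i^+\le2nL$, such that
$$x_i^-\le X_i(g')\le x_i^+\quad\text{for all }i$$
for almost every $g'$ in the box $\{g':|g'_i-\tilde g_i|\le v_i\text{ for all }i\}$, and
$$\sum_{i:\,x_i^+>0}\frac{(x_i^+-x_i^-)^2}{x_i^+}\le Ck\sqrt L.\tag{17}$$

*Proof:* By Jensen's inequality, a convex function has no larger expectation at $G^\circ$ than at $G$. Hence, with probability at least $0.98$,
$$\|\tilde g\|^2\le110m,\qquad\max_i|\tilde g_i|\le L.$$
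We assume these bounds, write $g$ for $\tilde g$, and discard a bounded number of negligible events as they arise.

*Step 1: Fixed $s$.* Call $s$ admissible if $N_s(g)\le nL$. Put
$$z_i(s)=Q_s(g_i+v_i),\qquad A_i(s)=z_i(s)-Q_s(g_i-v_i),\qquad I(s)=\{i:A_i(s)\ge1\}.$$
For admissible $s$, (6) and Lemma 2(iii) give $1/s\le CaL$ and $z_i\le aL^4$.

If $m\le16nL$, take $t_*=-\infty$. Otherwise, define $t'$ by $m\bar\Phi(t')=16nL$, and take $t_*=t'-1/L$. The event that at most $nL$ coordinates exceed $t'$ is negligible. Outside it, $t_1(s)>t'$ for all admissible $s$, so every $i\in I(s)$ has $g_i\ge t_*$. As $t'\le\sqrt{2L}$, we have $\bar\Phi(t_*)\le C\bar\Phi(t')$. In both cases, therefore, $q\le CHL$.

Clip the thresholds $t_x(s)$, $x\le aL^4$, to $[-2L,2L]$. They are all monotone in $s$. By taking a net for their sum, we find $e^{O(L)}$ values of $s$ whose clipped lists approximate every clipped list to within $\delta/\sqrt m$. Apply Lemma 5 to these lists, with weights $1$ and with weights $1/x$. For all admissible $s$, we obtain
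$$|I|\le Ck\sqrt L+\rho^2a\delta\sqrt{kH},\qquad\sum_{i\in I}\frac1{z_i}\le Ck\sqrt L.\tag{18}$$
Combined with $|I|\le m$, this gives $|I|\le HL$.

By Lemma 2(ii), $A_i\le1+Cv_i\sqrt{z_i/s}$ for $i\in I$. Using (16), (18), and the Cauchy–Schwarz inequality, we conclude that
$$\sum_iA_i\le M:=\big\lceil C_1k\sqrt L+\rho^3a\delta\sqrt{kH}\big\rceil,\qquad\sum_{i\in I}\frac{A_i^2}{z_i}\le Ck\sqrt L,\tag{19}$$
where $C_1\ge1$ is an absolute constant. Since $ak\le2n$, we have $n+M\le nL$.

*Step 2: Restoring the total $n$.* Choose $s_1<s_2$ with $N_{s_1}(g)=n+M$ and $N_{s_2}(g)=\max(n-M,0)$. Both values are admissible. Put
$$x_i^+=Q_{s_1}(g_i+v_i),\qquad x_i^-=Q_{s_2}(g_i-v_i),\qquad B_i=Q_{s_1}(g_i)-Q_{s_2}(g_i).$$
By (19), every $g'$ in the box has $N_{s_1}(g')\ge n$. If $M\le n$, it also has $N_{s_2}(g')\le n$, while if $M>n$, then $x^-=0$. Thus $x^-\le X(g')\le x^+$. Moreover, $\sum_ix_i^+\le n+2M$, and
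$$x_i^+-x_i^-\le A_i(s_1)+B_i+A_i(s_2),\qquad\sum_iB_i\le2M.$$

If $a\le\rho^6$, then $M\le Ck\sqrt L$. The left side of (17) is at most $\sum_i(x_i^+-x_i^-)\le4M$, and the lemma follows.

*Step 3: The case $a>\rho^6$.* Since $x_i^+=z_i(s_1)\ge z_i(s_2)$, it suffices by (19) to prove
$$\sum_{i:\,B_i\ge1}\frac{B_i^2}{Q_{s_1}(g_i)}\le Ck\sqrt L.\tag{20}$$
Now $H=m$. Put $\eta=\rho M/n$. From (16) and $k<m$,
$$M\le n\rho^{-5},\qquad\eta m\le k/\rho,\qquad\eta^2n\le k.\tag{21}$$
By (6), $s_1$ and $s_2$ lie in $[c/a,C/a]$. Cover the corresponding range of the time $-\ln s$ by $e^{O(L)}$ consecutive deterministic intervals of length $\eta$.

We claim that any such interval lying between the times of $s_2$ and $s_1$ would contain more than $2M$ births. If $\eta n\ge C_2m$ for a large constant $C_2$, then Lemma 2(iv) gives at least $c\eta(n-M)-m\ge c\rho M$ births.

Otherwise, consider a subinterval of length $\eta'=\min(\eta,1/a)$ under the Gaussian law. By Lemma 2(i), one coordinate has $\asymp\eta'a$ expected births there from values in $[a,2a]$. By Lemma 2(iv), it has at most $C$ such births. Each coordinate thus has a birth with probability at least $c\eta n/m$, independently. Chernoff's bound gives more than $2M$ births, except with probability $e^{-c\rho M}$. The union of these exceptions over all intervals is negligible, which proves the claim.

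Only $2M$ births occur between $s_2$ and $s_1$, so that period is covered by two intervals. Lemma 2(iv) gives
$$B_i\le1+C\eta\,Q_{s_1}(g_i).\tag{22}$$

For a fixed interval, let $\chi_i$ be the reciprocal of the smallest value entered by coordinate $i$ during it, or zero if there is none. Under the Gaussian law, these variables are independent and lie in $[0,1]$. Lemma 2(i) gives $\mathbf E\chi_i\le C\eta$. Hence
$$\mathbf E\,e^{\sqrt L\sum_i\chi_i}\le e^{C\rho\eta m}\le e^{Ck}.$$
Outside a negligible event, $\sum_i\chi_i\le Ck\sqrt L$ in every interval. By (22), the left side of (20) is then at most $Ck\sqrt L+C\eta^2(n+M)$, and (21) completes the proof. □

We now finish the converse. Call a cell *good* if it satisfies (14) and contains a point for which the conclusion of Lemma 6 holds and $|\tilde g_i-\bar g_i|\le v_i/2$ for all $i$. By Lemmas 4 and 6, $K$ is good with probability at least $0.85$.

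In a good cell, fix such a point and its bounds $x^\pm$. Write $X^\circ=X(g^\circ)$. By (14), we have $x^-\le X^\circ\le x^+$, except with conditional probability $e^{-cL^2}$.

The distribution $p^K=\mathbf E[X^\circ\mid K]/n$ belongs to $f^{-1}(b)$ by Lemma 4(a). The mean of $X_i^\circ$ minimizes $\lambda\mapsto\mathbf E[\ell(X_i^\circ,\lambda)\mid K]$. Therefore
$$\mathbf E\big[\mathcal D(X^\circ,f^{-1}(b))\mid K\big]\le\sum_i\mathbf E\big[\ell(X_i^\circ,x_i^++1/m)\mid K\big]\le Ck\sqrt L.$$
Here we used (3) and (17). On the exceptional event, the sum is at most $e^{CL}$.

Let $\mathcal X$ be the set of types with $\mathcal D(x,f^{-1}(b))\le4Ck\sqrt L$. Markov's inequality gives $\Pr\{X^\circ\in\mathcal X\}\ge0.6$. Since $X$ is locally constant outside a closed null set, Lemma 4(b) gives $\Pr\{X(\tilde g)\in\mathcal X\}\ge\frac12$ for small $\varepsilon$. The density bound and Lemma 3 then imply $\nu(\mathcal X)\ge c(\delta/e)^k$. By (2),
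$$V_n(f)\le k\ln(e/\delta)+Ck\sqrt L=\tfrac k2\ln\Lambda+O(k\sqrt L).\qquad\square$$

### E. Proof of Theorem 2

The direct part follows from (8) and $V_n(f)\ge0$. For the converse, write $f(p)=Ap$. Adding statistics only shrinks the fibers. We may thus assume that $A$ has $k$ orthonormal rows, all orthogonal to the all-ones vector $\mathbf 1$.

By (6) and Lemmas 2(iii) and 3, the types with $\max_ix_i\le aL^2$ have $\nu$-probability at least $c$. Let $x$ be drawn from $\nu$ conditioned on this set. Given its multiset of counts, $x$ is a uniform permutation of them.

CASE: $n\ge m$

The set $I=\{i:x_i\ge n/(2m)\}$ has at least $m/(4L^2)$ elements. If $k+1>m/(4L^2)$, then $m/k\le8L^2$, and Theorem 1 already gives (5). Assume the contrary.

Let $\Pi$ project onto the vectors that are supported on $I$ and have zero sum. Put $\Delta=\det(A\Pi A^T)\le1$. Let $\hat A$ be $A$ with the row $\mathbf 1/\sqrt m$ appended, and let subscripts select columns. A Schur complement and the Cauchy–Binet formula give
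$$\Delta\ge\det(\hat A_I\hat A_I^T)=\sum_{S\subseteq I,\ |S|=k+1}(\det\hat A_S)^2.$$
The same sum over all sets $S$ of size $k+1$ equals one.

For a fixed $S$, we have $\Pr\{S\subseteq I\}\ge(4eL^2)^{-k-1}$. Condition on the multiset and on the counts in $S$, and subtract from $x$ the mean of the other counts. This leaves $Ax$ unchanged. The coordinates outside $S$ now have mean zero and covariance at most $2a^2L^4$ times the identity. Hence the conditional mean of $\|Ax\|^2$ is at most $Cka^2L^4$. By Markov's inequality,
$$\mathbf E\big[\sqrt\Delta;\ \|Ax\|\le CaL^2\sqrt k\big]\ge\tfrac12(4eL^2)^{-k-1}.\tag{23}$$

If $\Delta>0$, then $A$ maps the range of $\Pi A^T$ onto $\mathbb R^k$ with Jacobian $\sqrt\Delta$. In that range, the set $\{\|y\|_\infty\le L,\ \|y\|^2\le4k\}$ has standard Gaussian measure at least $\frac12$, and hence volume at least $\frac12$. Let $\mathcal Y$ be this set scaled by $\sqrt{n/m}/(4L)$.

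For $y\in\mathcal Y$, we have $|y_i|\le x_i/2$ and $\sum_iy_i=0$. Thus $(x+y)/n$ is a distribution, and (3) gives $\sum_i\ell(x_i,x_i+y_i)\le k$. On the event in (23), the set $A(x+\mathcal Y)$ lies in a fixed ball of volume at most $(CaL^2)^k$. By Fubini's theorem, some point $nb$ belongs to it with probability at least $(m/n)^{k/2}L^{-Ck}$. Equation (2) gives $V_n(f)\le\frac k2\ln(n/m)+Ck\ln L$.

CASE: $n<m$

Now all counts are at most $2L^2$. Let $u$ be the uniform distribution, and let $\mathcal V$ be the span of $\mathbf 1$ and the rows of $A$. For strictly positive $p$, Lagrange duality, as used for empirical likelihood [19], gives
$$\mathcal D\big(x,f^{-1}(Ap)\big)=\sup\{\langle x,\ln r\rangle:\ r\in\mathcal V,\ r\ge0,\ \langle p,r\rangle=1\}.\tag{24}$$

For $r\in\mathcal R:=\mathcal V\cap[1/n,3nm]^m$, define coordinatewise
$$y=\ln r,\qquad y'=y+\frac{y^2}{2L}.$$
Then $|y|\le2L$, $|y'|\le2|y|$, and $y'\le r-1$.

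The coordinates of a uniformly permuted vector are negatively associated [12]. Thus the expected product of nonnegative increasing functions of distinct coordinates is at most the product of their expectations. For $F\in\{y,-y'\}$ and $\theta=1/(32L^3)$, this gives
$$\mathbf E\,e^{\theta\langle x,F\rangle}\le\exp\big(\theta n\langle u,F\rangle+2\theta^2L^2n\langle u,F^2\rangle\big)\le\exp\Big(\theta n\Big\langle u,\ F+\frac{y^2}{4L}\Big\rangle\Big).$$
The set $\mathcal R$ has a sup-norm net of mesh $n^{-2}$ and size $e^{O(kL)}$, and $y,y'$ are $3n$-Lipschitz in $r$. Hence, with probability at least $\frac12$, for all $r\in\mathcal R$,
$$\langle x,y\rangle-CkL^4\le\tfrac n2\langle u,y+y'\rangle\le\langle x,y'\rangle+CkL^4.\tag{25}$$
Call such types *regular*.

Put $p^x=(1-\frac1{2n})\frac xn+\frac u{2n}$, so that $\mathcal D(x,\{p^x\})\le1$. Let $x$ and $x'$ be regular, and let $r$ be feasible in (24) for $p=p^{x'}$. Then $r+\mathbf 1/n\in\mathcal R$ and $\langle x',r\rangle\le n+1$. Applying (25) to $r+\mathbf 1/n$, once for each type, gives
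$$\mathcal D\big(x,f^{-1}(Ap^{x'})\big)\le CkL^4.$$

We finish with a homothety argument like that of Blum and Kalai [3]. Let $\mathcal B$ be the convex hull of the points $Ap^{x'}$ with $x'$ regular, and put $\eta=L^{-4}$. The function $b\mapsto\mathcal D(x,f^{-1}(b))$ is convex. For regular $x$, it is therefore at most $Ck$ on $(1-\eta)Ap^x+\eta\mathcal B$. This set occupies at least a fraction $\eta^k$ of $\mathcal B$, with volume measured in the affine hull. Some $b$ thus belongs to it with probability at least $\eta^k/2$. Equation (2) gives $V_n(f)\le Ck\ln L$. □

### F. Proof of Theorem 3

The statement is trivial for bounded $m$. Otherwise, use Section IV-C with $L=\ln m$, $\rho=e^{\sqrt L}$, and $\delta=\sqrt{k/m}\,\rho^{-2}$. Let $Y_i(g)$ be the indicator of $g_i\ge0$, so that $Y(g)$ is a uniform vertex.

Apply Lemma 5 with $t_*=-\infty$ and the single threshold $0$. With probability at least $\frac12$, three things hold: the cell satisfies (14), we have $|\tilde g_i-\bar g_i|\le v_i/2$ for all $i$, and at most $Ck\sqrt L$ coordinates have $|\tilde g_i|\le2v_i$.

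On this event, $Y(\tilde g)$ is within $\ell_1$-distance $Ck\sqrt L+1$ of $\mathbf E[Y(g^\circ)\mid K]$, which lies in $f^{-1}(b)$. By Lemma 4(b), the vertices this close to the fiber make up a fraction at least $\frac12(\delta/e)^k$ of the cube. □
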